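\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A1}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How Many Eligibility Traces Does a $\lambda$-Schedule Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\lambda$-schedule allows temporal difference learning to weight the $n$-step returns freely. However, a schedule of length $L$ is run with a buffer of $L$ feature vectors, whereas TD($\lambda$) keeps one recursive trace. We show that the buffer is unnecessary: every schedule can be run with a single randomized trace, and the iterates converge almost surely to exactly the same limit. We then determine the least possible price in variance, up to universal constants, for every schedule and every number $r$ of traces. For the worst schedule of length $L$ the variance is multiplied by $\Theta(1+\ln^3L/r)$. For the EqualWeights schedule on $m$ consecutive returns of length at most $n$ the factor is $\Theta(1+\ln^2(2n/m)/r)$. Both statements are for lengths within the discount horizon. For $n$-step TD we also find the leading constant. The general lower bound extends to nonlinear ways of computing the trace with a given number of bits.
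\end{abstract}

\section{Introduction}

In the prediction problem of Reinforcement Learning, the value function of a fixed policy is estimated from a stream of transitions. Temporal Difference (TD) methods do this by moving the current estimate towards an $n$-step return, or towards an average of such returns. Under function approximation, the weights in this average determine the limit of the algorithm.

TD($\lambda$) uses geometric weights \citep{Sutton88}. Much of its appeal is computational, since the whole past is then summarized by one vector, the eligibility trace. \citet{Deb21} introduced $\lambda$-schedules in order to allow arbitrary weights, and gave on-policy and off-policy algorithms based on them. They note that the resulting trace is no longer recursive. They therefore restrict attention to schedules of finite length $L$ and keep the last $L$ states in memory.

\subsection{Motivation and Contributions}

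If the trace has to be reproduced exactly by a linear recursion, then $L$ stored vectors are indeed necessary. But the limit of a TD algorithm depends only on its \emph{mean} update. This suggests a question. With room for only $r$ traces, can one still reach the limit of a given schedule, and how much extra noise must be accepted? Keeping a random fraction $r/L$ of the buffer and reweighting it preserves the mean, but multiplies the variance by about $L/r$. Approximating the weights by a few exponentials changes the limit.

We answer the question for every schedule and every $r$. Let $h_k$ be the weight that the trace gives to the feature vector seen $k$ steps ago. In suitable units the buffered algorithm has noise variance $\|h\|_2^2$. Let $v_r(h)$ be the least variance attainable with $r$ traces and the same mean update.
\begin{enumerate}
\item One trace suffices for almost sure convergence to the limit of TD($\lambda$)-schedule, and likewise for the off-policy algorithm GTD($\lambda$)-schedule (Theorem~\ref{thm:conv}).
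\item Up to universal constants, $v_r(h)$ equals $\|h\|_2^2+\B(h)^2/r$, where $\B(h)$ is an explicit Besov norm of $h$ (Theorem~\ref{thm:main}). A lower bound of the same form holds for nonlinear schemes, with memory counted in bits (Theorem~\ref{thm:bits}).
\item With $O(\ln^3L)$ traces, every schedule can be run at no more than twice the buffered variance. The exponent $3$ cannot be lowered (Theorem~\ref{thm:cube}).
\item For EqualWeights schedules the cube becomes a square (Theorem~\ref{thm:equal}). For $n$-step TD with $n(1-\gamma)$ bounded and $n/r\to\infty$, the least extra variance is $(1+o(1))\,n\gamma^{2n}\ln^2(n/r)/(\pi^2r)$ (Theorem~\ref{thm:nstep}).
\end{enumerate}
The algorithm accumulates features against a sinusoid of random frequency during one window of time, and reads the sum out against the same frequency during a later window. On average, the frequencies reproduce the schedule.

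\section{On-policy TD($\lambda$)-schedule with $r$ traces}\label{sec:on}

Let $\{s_t\}$ be the finite Markov chain induced by the policy, $\phi_t=\phi(s_t)\in\R^d$ the features, $R_{t+1}=R(s_t,s_{t+1})$ the reward, and $\gamma\in(0,1)$ the discount factor. A $\lambda$-schedule is a sequence $\lambda_1,\dots,\lambda_L\in[0,1]$, with $\lambda_j=0$ for $j>L$. Its \emph{kernel} is $h_0=1$, $h_k=\gamma^k\lambda_1\cdots\lambda_k$. The TD($\lambda$)-schedule algorithm is
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\alpha_t\delta_tz_t,\qquad
\delta_t=R_{t+1}+\gamma\theta_t^T\phi_{t+1}-\theta_t^T\phi_t,\qquad
z_t=\sum_{k=0}^{t}h_k\phi_{t-k}.
\end{equation}
With $\E_0$ denoting steady-state expectation, put $A=\E_0[z_t(\gamma\phi_{t+1}-\phi_t)^T]$ and $b=\E_0[z_tR_{t+1}]$. The limit of \eqref{eq:td} is $\theta^*=-A^{-1}b$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $L_*=\min\{L,1/(1-\gamma)\}$.

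An \emph{$r$-trace scheme} keeps a matrix $Y_t\in\R^{d\times r}$, with $Y_0=0$, and replaces $z_t$ by
\begin{equation}\label{eq:scheme}
\hat z_t=\phi_t+Y_t\mathbf y_t,\qquad Y_{t+1}=Y_tF_t+\phi_t\mathbf x_t^T.
\end{equation}
The coefficients $F_t\in\R^{r\times r}$ and $\mathbf x_t,\mathbf y_t\in\R^r$ may be any random sequence independent of the trajectory. Unrolling gives $\hat z_t=\sum_{k\le t}M_{t,k}\phi_{t-k}$, where
\begin{equation}\label{eq:M}
M_{t,0}=1,\qquad M_{t,k}=\mathbf x_{t-k}^TF_{t-k+1}\cdots F_{t-1}\mathbf y_t\quad(1\le k\le t),
\end{equation}
and we set $M_{t,k}=0$ for $k>t$. We call the scheme \emph{faithful} to $h$ if the first relation below holds for every $k$. The second defines its \emph{cost}:
\begin{equation}\label{eq:def}
\lim_{T\to\infty}\frac1T\sum_{t<T}\E M_{t,k}=h_k,\qquad
v=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_k\E M_{t,k}^2 .
\end{equation}
Let $v_r(h)$ be the infimum of the cost over faithful $r$-trace schemes. Jensen's inequality gives $v_r(h)\ge\|h\|_2^2$, which is the cost of the buffer.

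Faithfulness is forced if the limit is to be preserved on every problem. To see this, let $\varepsilon_t$ be independent uniform signs, and take $s_t=(\varepsilon_t,\dots,\varepsilon_{t-k})$, $\phi_t=\varepsilon_t$ and $R_{t+1}=\varepsilon_{t-k}$. Then $\theta^*=h_k$, whereas the mean update of a scheme at $\theta$ is $\E M_{t,k}-\theta$.

The cost measures the noise of the update. Suppose the features are independent and centred with identity covariance, and the TD error at $\theta^*$ is a martingale difference with unit conditional variance. Then the update at $\theta^*$ has covariance $\sum_k\E M_{t,k}^2\cdot I$. Theorem~\ref{thm:cov} treats dependent and uncentred features.

\subsection{Pulses}

A \emph{pulse} $\sigma$ consists of a duration $D$ and real sequences $x,y$ supported in $\{0,\dots,D-1\}$, with $x_py_t=0$ whenever $t\le p$. Features are first written into a trace with weights $x$, and the trace is later read with weights $y$. The kernel and the two \emph{prices} of the pulse are
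\[
\kappa_k=\sum_px_py_{p+k},\qquad P_2=\sqrt D\,\|x\|_2\|y\|_2,\qquad P_1=D\,\|x\|_1\|y\|_\infty .
\]
The kernel and prices of a finite family of pulses are the sums over its members. We say that a family \emph{represents} $h$ if its kernel equals $h_k$ for all $k\ge1$. Given rates $f_\sigma>0$ with $\sum_\sigma f_\sigma D_\sigma=1$, Algorithm~\ref{alg} lets each trace run one random pulse after another. It uses $O(rd)$ arithmetic operations per step, apart from drawing the pulses.

\begin{algorithm}[ht]
\caption{TD($\lambda$)-schedule with $r$ traces}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a family of pulses, rates $f_\sigma$, step-sizes $\alpha_t$, and $\theta_0$.
\STATE For $i=1,\dots,r$, set $Y^i\leftarrow0$ and independently draw a clock $(\sigma_i,p_i)$, giving probability $f_\sigma$ to each pair $(\sigma,p)$ with $0\le p<D_\sigma$.
\FOR{$t=0,1,2,\dots$}
\STATE Observe $\phi_t,R_{t+1},\phi_{t+1}$ and compute $\delta_t$.
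\STATE $\hat z_t\leftarrow\phi_t+\frac1r\sum_iy^{\sigma_i}_{p_i}Y^i/f_{\sigma_i}$ \ and \ $\theta_{t+1}\leftarrow\theta_t+\alpha_t\delta_t\hat z_t$.
\STATE For each $i$, set $Y^i\leftarrow Y^i+x^{\sigma_i}_{p_i}\phi_t$ and $p_i\leftarrow p_i+1$.
\STATE For each $i$ with $p_i=D_{\sigma_i}$, set $Y^i\leftarrow0$, $p_i\leftarrow0$, and draw a new pulse with probabilities proportional to $f_\sigma$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

After discarding pulses with $x=0$ or $y=0$, two valid choices of rates are
\[
f^{(2)}_\sigma=\frac{\|x^\sigma\|_2\|y^\sigma\|_2}{\sqrt{D_\sigma}\,P_2},\qquad
f^{(1)}_\sigma=\frac{\|x^\sigma\|_1\|y^\sigma\|_\infty}{P_1},
\]
where $P_1,P_2$ are the prices of the family. The \emph{balanced} rates are $(f^{(1)}_\sigma+f^{(2)}_\sigma)/3$, together with rate $1/3$ for an added idle pulse with $D=1$ and $x=y=0$. If the family is empty, only the idle pulse is run.

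\begin{lemma}\label{lem:share}
If the family represents $h$, then Algorithm~\ref{alg} is an $r$-trace scheme with $\E M_{t,k}=h_k$ for all $k\le t$. With the rates $f^{(2)}$ we have $\sum_k\Var M_{t,k}\le P_2^2/r$. With the balanced rates,
\[
\sum_k\Var M_{t,k}\le3P_2^2/r,\qquad \Var\Big(\sum_kM_{t,k}\Big)\le9P_1^2/r .
\]
\end{lemma}
\begin{proof}
The initial law of a clock is invariant, because the mass $\sum_\sigma f_\sigma$ that finishes a pulse is redistributed in proportion to $f_\sigma$. For $1\le k\le t$, the coefficient $M_{t,k}$ is thus the average of $r$ independent copies of $m_k=y^\sigma_px^\sigma_{p-k}/f_\sigma$, where $(\sigma,p)$ has probability $f_\sigma$. These satisfy
\[
\E m_k=\sum_\sigma\kappa^\sigma_k,\qquad
\sum_k\E m_k^2\le\sum_\sigma\frac{\|x^\sigma\|_2^2\|y^\sigma\|_2^2}{f_\sigma},\qquad
\sum_k|m_k|\le\max_\sigma\frac{\|x^\sigma\|_1\|y^\sigma\|_\infty}{f_\sigma}.
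\]
Substituting the rates gives the bounds.
\end{proof}

\subsection{A family of pulses for any schedule}

For a finitely supported real sequence $g$, let
\[
\hat g(\omega)=\sum_kg_ke^{\mathrm ik\omega},\qquad \|g\|_\F=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g(\omega)|\,d\omega .
\]
Products of sequences are taken pointwise.

\begin{lemma}\label{lem:mod}
Let a pulse have kernel $\kappa$ and prices $P_1,P_2$. Suppose that, on the support of $\kappa$, the sequence $g_k$ equals a finite sum $\sum_ja_j\cos(\omega_jk+\eta_j)$ with $a_j\ge0$ and $\sum_ja_j=a$. Then some finite family has kernel $\kappa g$ and prices at most $2aP_1$ and $aP_2$. For finitely supported $g$ one can take $a=\|g\|_\F$.
\end{lemma}
\begin{proof}
The pulses $(x_p\cos\omega p,\ y_t\cos(\omega t+\eta))$ and $(x_p\sin\omega p,\ y_t\sin(\omega t+\eta))$ together have kernel $\kappa_k\cos(\omega k+\eta)$. Their total $P_2$-price is at most $P_2$ by the Cauchy--Schwarz inequality, and their total $P_1$-price is at most $2P_1$. Take one such pair for each $j$ and multiply its read weights by $a_j$.

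For the last claim, Fourier inversion writes $g_k/\|g\|_\F$ as an average of sinusoids $\cos(\omega k+\eta)$. Restricted to the support of $\kappa$, these form a compact subset of a finite-dimensional space. By Carath\'eodory's theorem the average is a finite convex combination.
\end{proof}

For $\ell\in\{1,2,4,\dots\}$ let $W_\ell$ be the tent that vanishes outside $(\ell,4\ell)$, equals $1$ at $2\ell$, and is linear on $[\ell,2\ell]$ and on $[2\ell,4\ell]$. Then $\sum_\ell W_\ell(k)=1$ for $k\ge2$. Sums over $\ell$ always run over powers of two. Define
\begin{equation}\label{eq:B}
\nu_\ell=\|W_\ell h\|_\F,\qquad \B(h)=|h_1|+\sum_\ell\sqrt\ell\,\nu_\ell .
\end{equation}
This is a standard form of the $B^{1/2}_{1,1}$ Besov norm of the power series with coefficients $(h_k)_{k\ge1}$ \citep{Peller03}. No theory of Besov spaces will be needed.

\begin{proposition}\label{prop:family}
(a) Every finitely supported $h$ is represented by a family with $P_2\le7\B(h)$ and $P_1\le2|h_1|+28\sum_\ell\ell\nu_\ell$.

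(b) If $h$ is the kernel of a $\lambda$-schedule, then $\B(h)\le C\ln^{3/2}(2L_*)\|h\|_2$, and the family in (a) has $P_1\le C\ln(2L_*)\|h\|_1$.
\end{proposition}
\begin{proof}
Lag $1$ is supplied by the pulse $x=(1,0)$, $y=(0,h_1)$, with $P_2=\sqrt2|h_1|$ and $P_1=2|h_1|$. Next, $W_\ell$ is the kernel of the pulse
\[
D=4\ell,\qquad x=\mathbf 1_{[0,\ell)},\qquad y=\tfrac1\ell\mathbf 1_{[2\ell,3\ell)}+\tfrac1{2\ell}\mathbf 1_{[3\ell,4\ell)},
\]
which has $P_2=\sqrt{5\ell}$ and $P_1=4\ell$. Put $g=(W_{\ell/2}+W_\ell+W_{2\ell})h$, with $W_{1/2}=0$. Then $W_\ell g=W_\ell h$ and $\|g\|_\F\le\nu_{\ell/2}+\nu_\ell+\nu_{2\ell}$. Apply Lemma~\ref{lem:mod} and sum over $\ell$. Part (a) follows because $\sqrt5(\sqrt2+1+1/\sqrt2)<7$ and $8(2+1+\frac12)=28$. Part (b) is proved in Appendix A1.
\end{proof}

\section{Off-policy Gradient $\lambda$-schedule with $r$ traces}

Let the data come from a behaviour policy, and let $\rho_t$ be the importance sampling ratio at time $t$. The off-policy trace of \citet{Deb21} is $z_t=\sum_kh_k\rho_{t-k}\cdots\rho_t\phi_{t-k}$, and $A$ and $b$ are defined from it as before. We modify \eqref{eq:scheme} to
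\[
\hat z_t=\rho_t(\phi_t+Y_t\mathbf y_t),\qquad Y_{t+1}=\rho_t(Y_tF_t+\phi_t\mathbf x_t^T).
\]
Then $\hat z_t=\sum_kM_{t,k}\rho_{t-k}\cdots\rho_t\phi_{t-k}$. With the coefficients of Algorithm~\ref{alg}, the conditional mean of $\hat z_t$ given the trajectory is $z_t$, and no past ratios are stored. For a constant $\eta>0$, the $r$-trace form of GTD($\lambda$)-schedule is
\begin{equation}\label{eq:gtd}
\theta_{t+1}=\theta_t+\alpha_t(\phi_t-\gamma\phi_{t+1})\hat z_t^Tw_t,\qquad
w_{t+1}=w_t+\eta\alpha_t(\delta_t\hat z_t-\phi_t\phi_t^Tw_t).
\end{equation}

\section{Convergence Analysis}

In this section $h$ is the kernel of a $\lambda$-schedule. The algorithms use the family of Proposition~\ref{prop:family} with the balanced rates.

\begin{assumption}
The step-sizes are positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}
\begin{assumption}
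The chain $\{s_t\}$ is irreducible and aperiodic, and the vectors $\phi(s)$ span $\R^d$.
\end{assumption}

We use the following finite-state case of Theorem 2 of \citet{TVR97}.

\begin{theorem}\label{thm:sa}
Let $\{X_t\}$ be a finite irreducible aperiodic Markov chain, and let $u_{t+1}=u_t+\alpha_t(G(X_t)u_t+g(X_t))$ under Assumption 1. If $G=\E_0G(X_t)$ is negative definite, then $u_t\to-G^{-1}\E_0g(X_t)$ almost surely.
\end{theorem}

It is enough that all eigenvalues of $G$ have negative real part. Indeed, Lyapunov's theorem then provides a basis in which $G$ is negative definite.

\begin{theorem}\label{thm:conv}
Under Assumptions 1 and 2, for every $r\ge1$, the iterates of Algorithm~\ref{alg} converge almost surely to $-A^{-1}b$. In the off-policy setting the same holds for $\theta_t$ in \eqref{eq:gtd}, provided that $A$ is nonsingular.
\end{theorem}
\begin{proof}
Let $D$ be the longest duration in the family. Let $X_t$ consist of the $r$ clocks at time $t$ and the segment of the trajectory from $s_{t-D}$ to $s_{t+1}$, including the actions in the off-policy case. Each clock is irreducible, and it is aperiodic because of the idle pulse. The clocks and the trajectory are independent, so $\{X_t\}_{t\ge D}$ is finite, irreducible and aperiodic. Traces are cleared after each pulse, so $\hat z_t$ is a function of $X_t$.

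By Lemma~\ref{lem:share}, the conditional mean of $\hat z_t$ given the trajectory is $z_t$. The updates are affine in $\hat z_t$, so their steady-state means are those of the buffered algorithms. On-policy the mean update is $A\theta+b$, and $A$ is negative definite under Assumption 2 \citep[Proposition 4.1]{Deb21}. Hence Theorem~\ref{thm:sa} applies.

For \eqref{eq:gtd}, take $u=(w/\sqrt\eta,\theta)$ and $C_\phi=\E_0[\phi_t\phi_t^T]\succ0$. Then
\[
G=\begin{bmatrix}-\eta C_\phi&\sqrt\eta A\\-\sqrt\eta A^T&0\end{bmatrix}.
\]
An eigenvalue with unit eigenvector $(u_1,u_2)$ has real part $-\eta u_1^*C_\phi u_1$. This is negative, since $u_1=0$ would give $Au_2=0$ and so $u_2=0$. The mean update vanishes at $w=0$, $\theta=-A^{-1}b$, which is therefore the limit.
\end{proof}

We next compare statistical accuracy on-policy, when the value function is linear in the features. The TD error $\delta_t^*$ at $\theta^*$ is then a martingale difference. Put
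\[
\Sigma=\E_0[(\delta_t^*)^2z_tz_t^T],\qquad \hat\Sigma=\E_0[(\delta_t^*)^2\hat z_t\hat z_t^T].
\]
By the ergodic theorem and the martingale central limit theorem, the solution of $\sum_{t<T}\delta_t(\theta)\hat z_t=0$ is asymptotically normal with covariance $A^{-1}\hat\Sigma A^{-T}/T$. The same matrix governs averaged TD iterates \citep{Mou21}. For the buffer, $\hat\Sigma$ is replaced by $\Sigma$.

\begin{theorem}\label{thm:cov}
In this setting, suppose that $\Var(\delta_t^*\mid s_t)\in[\varsigma_-,\varsigma_+]$. Suppose also that the spectral density $S(\omega)=\sum_{k\in\mathbb Z}\Cov(\phi_0,\phi_k)e^{\mathrm ik\omega}$ of the stationary features satisfies $\mu_-C_0\preceq S(\omega)\preceq\mu_+C_0$, where $C_0=\Cov(\phi_0)$ and $\varsigma_-,\mu_->0$ with $\mu_-\le\mu_+$. Then
\[
\hat\Sigma\preceq\Big(1+C\,\frac{\varsigma_+\mu_+}{\varsigma_-\mu_-}\,\frac{\ln^3(2L_*)}{r}\Big)\Sigma .
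\]
\end{theorem}
\begin{proof}
Let $\bar\phi=\E_0\phi_t$. For a fixed finitely supported sequence $a$, the second moment matrix of $\sum_ka_k\phi_{t-k}$ is $(\sum_ka_k)^2\bar\phi\bar\phi^T+\frac1{2\pi}\int|\hat a|^2S\,d\omega$. Taking $a=h$ gives
\[
\Sigma\succeq\varsigma_-\big(\|h\|_1^2\,\bar\phi\bar\phi^T+\mu_-\|h\|_2^2\,C_0\big).
\]
Since $\hat z_t-z_t$ has mean zero given the trajectory, $\hat\Sigma-\Sigma=\E_0[(\delta_t^*)^2(\hat z_t-z_t)(\hat z_t-z_t)^T]$. Condition on the clocks, take $a_k=M_{t,k}-h_k$, and use Lemma~\ref{lem:share} to get
\[
\hat\Sigma-\Sigma\preceq\frac{\varsigma_+}{r}\big(9P_1^2\,\bar\phi\bar\phi^T+3\mu_+P_2^2\,C_0\big).
\]
Proposition~\ref{prop:family} compares the two right-hand sides term by term.
\end{proof}

\section{Memory--Variance Analysis}

Our main result shows that Algorithm~\ref{alg} is optimal up to a universal constant, for every kernel and every $r$. We write $\|\cdot\|_*$ for the nuclear norm of a matrix and $\|\cdot\|_\HS$ for its Frobenius norm.

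\begin{theorem}\label{thm:main}
For every real sequence $h$ supported in $\{0,\dots,L\}$ with $h_0=1$, and every $r\ge1$,
\[
\max\Big\{\|h\|_2^2,\ \frac{\B(h)^2}{81\,r}\Big\}\ \le\ v_r(h)\ \le\ \|h\|_2^2+\frac{49\,\B(h)^2}{r}.
\]
Algorithm~\ref{alg} with the balanced rates satisfies the upper bound with $147$ in place of $49$.
\end{theorem}

The lower bound uses one block of the Hankel matrix $(h_{i+j})$ for each scale. Define the integer intervals
\[
I_\ell=\big[\lfloor\ell/2\rfloor,\ \lfloor\ell/2\rfloor+\ell-1\big],\qquad
J_\ell=\big[\lceil\ell/2\rceil+1,\ \lceil\ell/2\rceil+2\ell\big].
\]
Split the scales into three \emph{classes} according to $\log_2\ell$ modulo $3$. If $\ell<\ell'$ are in the same class, then
\begin{equation}\label{eq:sep}
\max I_\ell+\max J_\ell=4\ell-1<\min I_{\ell'}<\min J_{\ell'} .
\end{equation}

\begin{lemma}\label{lem:test}
There is a real matrix $T_\ell$, indexed by $I_\ell\times J_\ell$ and of operator norm at most $1$, such that $\sum_{i,j}T_\ell(i,j)h_{i+j}=\ell\nu_\ell$.
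\end{lemma}
\begin{proof}
Let $g=W_\ell h$, and let $\psi=\overline{\hat g}/|\hat g|$, with $\psi=0$ where $\hat g=0$. The numbers $q_k=\frac1{2\pi}\int\psi e^{\mathrm ik\omega}d\omega$ are real, and $\sum_kq_kg_k=\nu_\ell$. The matrix $(q_{i+j})$ has norm at most $1$, because $\sum_{i,j}q_{i+j}a_ia'_j=\frac1{2\pi}\int\psi\,\hat a\,\hat a'\,d\omega$. Let $e_j$ equal $1$ on the first half of $J_\ell$ and $1/2$ on the second half, and put $T_\ell(i,j)=q_{i+j}e_j$. The sum of $e_j$ over the pairs in $I_\ell\times J_\ell$ with $i+j=k$ is $\ell W_\ell(k)$, which gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:share} and Proposition~\ref{prop:family}(a).

For the lower bound, take a faithful $r$-trace scheme of finite cost $v$, and put $N=4L$. For $\tau\ge N$ define
\[
K_\tau(i,j)=M_{\tau+i,\,i+j},\qquad \Gamma(i,j)=h_{i+j}\qquad(0\le i<N,\ 1\le j\le N).
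\]
Thus $K_\tau(i,j)$ is the weight of $\phi_{\tau-j}$ in $\hat z_{\tau+i}$. Splitting the product \eqref{eq:M} just before $F_\tau$ shows that $K_\tau$ has rank at most $r$.

Let $\tau$ be uniform on $\{N,\dots,N+T-1\}$. Faithfulness gives $\E K_\tau\to\Gamma$ as $T\to\infty$. A coefficient $M_{t,k}$ occurs only at positions with $i+j=k$, and at each such position for at most one $\tau$. Hence, for any weights $a_{ij}\ge0$,
\begin{equation}\label{eq:count}
\limsup_{T\to\infty}\ \E\sum_{i,j}a_{ij}K_\tau(i,j)^2\le v\,\max_k\sum_{i+j=k}a_{ij}.
\end{equation}
Let $\tilde K_\tau$ and $\tilde\Gamma$ be obtained by multiplying row $i$ by $(i+1)^{-1/4}$ and column $j$ by $j^{-1/4}$. By convexity of the integrand,
\[
\sum_{j=1}^k\frac1{\sqrt{j(k+1-j)}}\le\int_0^{k+1}\frac{du}{\sqrt{u(k+1-u)}}=\pi .
\]
So \eqref{eq:count} gives $\limsup\E\|\tilde K_\tau\|_\HS^2\le\pi v$. The rank bound gives $\|\tilde K_\tau\|_*\le\sqrt r\|\tilde K_\tau\|_\HS$. By Jensen's inequality,
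\begin{equation}\label{eq:nuc}
\|\tilde\Gamma\|_*\le\sqrt{\pi rv}.
\end{equation}

Only scales $\ell<L$ have $\nu_\ell\ne0$, and their blocks $I_\ell\times J_\ell$ lie inside $\Gamma$. By Lemma~\ref{lem:test}, such a block of $\Gamma$ has nuclear norm at least $\ell\nu_\ell$. On it $i+1\le3\ell/2$ and $j\le3\ell$. The corresponding block of $\tilde\Gamma$ therefore has nuclear norm at least $(9/2)^{-1/4}\sqrt\ell\,\nu_\ell\ge\frac23\sqrt\ell\,\nu_\ell$.

By \eqref{eq:sep}, the blocks of one class have disjoint rows and disjoint columns, so their nuclear norms add up to at most $\|\tilde\Gamma\|_*$. Summing over the three classes and using \eqref{eq:nuc},
\[
\sum_\ell\sqrt\ell\,\nu_\ell\le\tfrac92\sqrt{\pi rv}\le8\sqrt{rv}.
\]
Finally $|h_1|\le\sqrt v$, so $\B(h)\le9\sqrt{rv}$.
\end{proof}

One may hope to do better by mixing coordinates, or by adapting the stored information to the data. To cover this, let the features be independent and uniform on $\{-1,1\}^d$, and let $\xi$ be an independent random seed that is not charged as memory. A \emph{$Q$-bit scheme} has a state $S_t$ taking at most $2^Q$ values. The state $S_0$ is a function of $\xi$, and $S_{t+1}$ and $\hat z_t$ are arbitrary functions of $(t,S_t,\phi_t,\xi)$. It is faithful if the time average of $\E[\hat z_t^T\phi_{t-k}]/d$ tends to $h_k$ for every $k$. Its cost is the upper limit of the time average of $\E\|\hat z_t\|^2/d$. For linear schemes these definitions agree with \eqref{eq:def}.

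\begin{theorem}\label{thm:bits}
Every faithful $Q$-bit scheme with $Q\ge1$ has cost at least $d\,\B(h)^2/(23\,Q)$.
\end{theorem}
\begin{proof}
See Appendix A2.
\end{proof}

Theorem~\ref{thm:main} also identifies the hardest schedules. They have a jump at every scale.

\begin{theorem}\label{thm:cube}
Every $\lambda$-schedule satisfies
\[
v_r(h)\le\Big(1+C\,\frac{\ln^3(2L_*)}r\Big)\|h\|_2^2 .
\]
Conversely, let $2\le L\le1/(1-\gamma)$. For $j\le L$, put $\lambda_j=1/2$ if $j\in\{4,16,64,\dots\}$ and $\lambda_j=1$ otherwise. Then $v_r(h)\ge c\,(1+\ln^3L/r)\|h\|_2^2$ for all $r$.
\end{theorem}
\begin{proof}
The upper bound combines Theorem~\ref{thm:main} with Proposition~\ref{prop:family}(b). The lower bound is proved in Appendix A1.
\end{proof}

\subsection{EqualWeights schedule}

The schedule EqualWeights$(n-m+1,n)$ of \citet{Deb21} averages the returns of lengths $n-m+1,\dots,n$, where $1\le m\le n$. Its kernel is $h_k=\gamma^k\min\{1,(n-k)_+/m\}$. The case $m=1$ is $n$-step TD. At the other extreme $m=n$, clearing a TD(1) trace every $n$ steps already gives a faithful scheme. The next result covers the whole range.

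\begin{theorem}\label{thm:equal}
If $2\le n\le1/(1-\gamma)$, then for all $m$ and $r$,
\[
c\Big(1+\frac{\ln^2(2n/m)}r\Big)\le\frac{v_r(h)}{\|h\|_2^2}\le1+C\,\frac{\ln^2(2n/m)}r .
\]
\end{theorem}
\begin{proof}
See Appendix A1.
\end{proof}

For $n$-step TD we determine the extra cost itself, with its constant, from $r=1$ up to $r=o(n)$.

\begin{theorem}\label{thm:nstep}
Let $h_k=\gamma^k$ for $0\le k<n$ and $h_k=0$ otherwise. Along any sequence of parameters with $n/r\to\infty$ and $n(1-\gamma)$ bounded,
\[
v_r(h)-\|h\|_2^2=(1+o(1))\,\frac{n\gamma^{2n}}{\pi^2r}\,\ln^2\frac nr .
\]
\end{theorem}
\begin{proof}
See Appendix A3.
\end{proof}

\section{Related Work and Conclusion}

The schedules, their mean updates and the buffered algorithms are due to \citet{Deb21}. \citet{Daley24a} study the variance of general averages of $n$-step returns, and propose averages of two returns to save computation. \citet{Daley24b} remark that non-exponential weights lack the efficient trace implementation of TD($\lambda$). \citet{HasseltSutton15} make the case for algorithms whose resources do not grow with the span of the prediction. \citet{CET25} shape the kernel with a cascade of deterministic traces, which approximates a target delay. To our knowledge, it was not known that an arbitrary schedule can keep its exact limit with a few traces at a polylogarithmic price, and no lower bound on that price was available.

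The closest work in method concerns unbiased online gradients for recurrent networks \citep{Tallec18}. In particular, \citet{Benzing19} find the unbiased rank-$r$ approximation of least variance to one given matrix, and apply it at each step. Our lower bounds rest on the same single-matrix phenomenon. The difference is that $v_r$ optimizes over the whole stream, where one memory must serve all times and all lags.

In streaming algorithms, sums over sliding windows are approximated by block sums \citep{Datar02,BenBasat16}, a device we use in Appendix A3. The space needed for online convolution has been studied by \citet{Dvijotham24} and \citet{Andersson25}. The constraint here is different, since we allow noise but no bias.

Several of our tools are classical. The rank of $K_\tau$ is the basic invariant of time-varying realization theory \citep{Dewilde98}. The link between Besov norms and nuclear norms of weighted Hankel matrices belongs to the theory in \citet{Peller03}, and we have proved directly the inequality that we need. Sampling a frequency to obtain a kernel in expectation is the idea of random Fourier features \citep{Rahimi07}. The constant $1/\pi$ is familiar from triangular truncation \citep{Mathias93}. The information bound in Appendix A2 is of the kind used in communication-limited estimation \citep{Barnes20}.

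In summary, free choice of the weights on $n$-step returns costs $O(\ln^3L)$ traces at a constant factor in variance, and this is the right order in the worst case. Finite-time bounds and an empirical comparison with the buffer remain to be carried out. Appendix A4 records the scope of the results.

\begin{center}\Large\bf Appendix\end{center}

\section*{A1\quad Estimates of $\B(h)$}

\begin{lemmaA}
Let $g$ be a finitely supported real sequence, and write $g'_k=g_{k+1}-g_k$.

(a) Suppose $g$ is supported in $(\ell,4\ell)$, $\|g'\|_1\le V$ and $\|g'\|_\infty\le V/m$, where $1\le m\le\ell$. Then $\|g\|_\F\le CV\ln(2\ell/m)$.

(b) For all integers $k_0$ and $J\ge1$, we have $\sum_{j=1}^J(g_{k_0-j}-g_{k_0+j})/j\le4\|g\|_\F$.
\end{lemmaA}
\begin{proof}
(a) We have $|\hat g|\le3\ell V$, so the range $|\omega|\le1/\ell$ contributes at most $CV$. For $0<|\omega|\le\pi$,
\[
|\hat g(\omega)|\le\frac{\pi|\widehat{g'}(\omega)|}{2|\omega|}\le\frac{\pi V}{2|\omega|}.
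\]
The range $1/\ell<|\omega|\le1/m$ thus contributes at most $CV\ln(\ell/m)$. By Cauchy--Schwarz and Parseval, the range $|\omega|>1/m$ contributes at most $C\sqrt m\,\|g'\|_2\le CV$.

(b) The sum equals $\frac1{2\pi}\int\hat g(\omega)e^{-\mathrm ik_0\omega}\,2\mathrm i\sum_{j\le J}\frac{\sin j\omega}j\,d\omega$. Now use the classical bound $|\sum_{j\le J}\sin(j\omega)/j|\le2$.
\end{proof}

\subsection*{A1.1\quad Proof of Proposition~\ref{prop:family}(b)}

The kernel of a schedule is nonnegative and nonincreasing. For $g=W_\ell h$, the increments vanish outside $\ell\le k<4\ell$, and in this range
\begin{equation}\label{eq:inc}
|g'_k|\le h_\ell/\ell+(h_k-h_{k+1}).
\end{equation}
Hence $\|g'\|_1\le4h_\ell$, and Lemma A1(a) with $m=1$ gives $\nu_\ell\le Ch_\ell\ln(2\ell)$. Since $h_{k+1}\le\gamma h_k$,
\[
\nu_\ell\le Ca_\ell h_{\lfloor\ell/2\rfloor},\qquad a_\ell=\gamma^{\ell/2}\ln(2\ell)\,\mathbf 1\{\ell<L\}.
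\]
If $L_*<\ell<L$, then $L_*=1/(1-\gamma)$ and $\gamma^{\ell/2}\le e^{-\ell/(2L_*)}$. It follows that $\max_\ell a_\ell\le C\ln(2L_*)$ and $\sum_\ell a_\ell^2\le C\ln^3(2L_*)$.

For $\ell\ge4$ and $p\in\{1,2\}$, monotonicity gives $\ell h_{\ell/2}^p\le4\sum_{\ell/4<k\le\ell/2}h_k^p$. Therefore $\sum_\ell\ell h_{\lfloor\ell/2\rfloor}^p\le4\|h\|_p^p$. The case $p=2$ and Cauchy--Schwarz give the bound on $\B(h)$. The case $p=1$ and part (a) give the bound on $P_1$. \qed

\subsection*{A1.2\quad Proof of the lower bound in Theorem~\ref{thm:cube}}

Here $h_k=\gamma^k2^{-\lfloor\log_4k\rfloor}\le2/\sqrt k$ for $1\le k\le L$, so $\|h\|_2^2\le C\ln L$. Also $\gamma^L\ge(1-1/L)^L\ge1/4$.

Let $k_0=2\ell=4^a\le L$, with $a\ge1$. Then $h_{k_0-1}-h_{k_0}\ge2^{-a}/4$ and $h_\ell\le2\cdot2^{-a}$. For $g=W_\ell h$ and $1\le j\le\ell$,
\[
g_{k_0-j}=(1-j/\ell)h_{k_0-j}\ge h_{k_0-1}-(j/\ell)h_\ell,\qquad g_{k_0+j}\le h_{k_0}.
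\]
Lemma A1(b) with $J=\ell$ gives $4\nu_\ell\ge2^{-a}(\frac14\ln\ell-2)$. As $\sqrt\ell=2^a/\sqrt2$, we get $\sqrt\ell\,\nu_\ell\ge ca$ for all sufficiently large $a$. Summing over $a\le\log_4L$ yields $\B(h)\ge c\ln^2L$ for large $L$.

Thus $\B(h)^2\ge c\ln^3L\,\|h\|_2^2$, and Theorem~\ref{thm:main} gives the claim. For bounded $L$ it follows from $v_r(h)\ge\|h\|_2^2$. \qed

\subsection*{A1.3\quad Proof of Theorem~\ref{thm:equal}}

For $k\ge\ell$ we have $h_k-h_{k+1}\le1/m+\gamma^k(1-\gamma)\le1/m+1/\ell$. By \eqref{eq:inc}, Lemma A1(a) applies to $W_\ell h$ with $V=4$ and with $\min\{m,\ell\}$ in place of $m$. So $\nu_\ell\le C\ln(2n/m)$ for $\ell<n$, while $\nu_\ell=0$ otherwise. Hence, for every $\gamma$,
\begin{equation}\label{eq:ew}
\B(h)\le C\sqrt n\,\ln(2n/m).
\end{equation}
Under the hypothesis, $\gamma^n\ge1/4$. Then $h_k\ge(n-k)/(4n)$ for $k<n$, so $cn\le\|h\|_2^2\le n$.

The lower bound is trivial for $n<4$, so let $n\ge4$. The sequence $g=\sum_{\ell>n/8}W_\ell h$ agrees with $h$ at all $k\ge n/2$. Lemma A1(b) with $k_0=n$ and $J=\lfloor n/2\rfloor$ gives
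\[
4\sum_{\ell>n/8}\nu_\ell\ge\frac14\sum_{j\le J}\min\Big\{\frac1j,\frac1m\Big\}\ge\frac14\ln\Big(1+\frac Jm\Big)\ge c\ln\frac{2n}m .
\]
So $\B(h)\ge c\sqrt n\ln(2n/m)$. Theorem~\ref{thm:main} now gives both bounds. \qed

\section*{A2\quad Proof of Theorem~\ref{thm:bits}}

Entropies are in nats. If $X$ is a vector of independent uniform signs that is independent of $U$, and $S$ is discrete, then
\begin{equation}\label{eq:info}
\E\big\|\E[X\mid S,U]\big\|^2\le2\sum_i\big(\ln2-H(X_i\mid S,U)\big)\le2I(X;S\mid U).
\end{equation}
The first step is Pinsker's inequality and the second is subadditivity of entropy.

Let the cost $v$ be finite, and fix one class of scales $\ell<L$. All times below are large enough for the indices to be nonnegative. Let $X_{\tau,\ell}=(\phi_{\tau-j})_{j\in J_\ell}$. Let $U_{\tau,\ell}$ consist of $\xi$ and all $\phi_{\tau-j}$ with $j>\max J_\ell$. For $j\in J_\ell$ put
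\[
\bar\phi_{\tau,j}=\E[\phi_{\tau-j}\mid S_\tau,U_{\tau,\ell}].
\]

\emph{The scales share the memory.} If $\ell<\ell'$, then $(U_{\tau,\ell'},X_{\tau,\ell'})$ is a function of $U_{\tau,\ell}$, by \eqref{eq:sep}. So the terms
\[
I(X_{\tau,\ell};S_\tau\mid U_{\tau,\ell})=H(S_\tau\mid U_{\tau,\ell})-H(S_\tau\mid U_{\tau,\ell},X_{\tau,\ell})
\]
add up over $\ell$ to at most $H(S_\tau)$. By \eqref{eq:info},
\begin{equation}\label{eq:budget}
\sum_\ell\sum_{j\in J_\ell}\E\|\bar\phi_{\tau,j}\|^2\le2Q\ln2 .
\end{equation}

\emph{A test vector for each scale.} With $T_\ell$ from Lemma~\ref{lem:test}, define
\[
G_{t,\ell}=\ell^{-1/2}\sum_{i\in I_\ell}\sum_{j\in J_\ell}T_\ell(i,j)\,\bar\phi_{t-i,j}.
\]
For $t\ge\tau$, the output $\hat z_t$ is a function of $S_\tau$, $\xi$ and $\phi_\tau,\dots,\phi_t$. These last features are independent of $\xi$ and of all earlier features. Hence $\E[\hat z_t^T\bar\phi_{\tau,j}]=\E[\hat z_t^T\phi_{\tau-j}]$. By faithfulness, the time average of $\E[\hat z_t^TG_{t,\ell}]$ tends to $d\sqrt\ell\,\nu_\ell$.

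\emph{The test vectors are orthogonal.} Let $\mathcal G$ be generated by $\xi$ and the features up to time $t-4\ell$. By \eqref{eq:sep}, these variables are contained in $U_{t-i,\ell}$ for every $i\in I_\ell$. The tower property then gives $\E[G_{t,\ell}\mid\mathcal G]=0$. For $\ell'>\ell$, the vector $G_{t,\ell'}$ is $\mathcal G$-measurable, because $\min I_{\ell'}\ge4\ell$. Thus $\E[G_{t,\ell}^TG_{t,\ell'}]=0$.

Orthogonality and Cauchy--Schwarz over the $\ell$ values of $i$ give
\[
\E\Big\|\sum_\ell G_{t,\ell}\Big\|^2\le\sum_\ell\sum_{i\in I_\ell}\E\Big\|\sum_{j\in J_\ell}T_\ell(i,j)\bar\phi_{t-i,j}\Big\|^2 .
\]
Average over $t$ and regroup the terms by $\tau=t-i$. Since $T_\ell$ has norm at most $1$, \eqref{eq:budget} bounds the upper limit of this average by $2Q\ln2$. Another application of Cauchy--Schwarz yields
\[
d\sum_{\ell\text{ in the class}}\sqrt\ell\,\nu_\ell\le\sqrt{dv}\,\sqrt{2Q\ln2}.
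\]
The same bound holds for $d|h_1|$, by testing $\hat z_t$ against $\E[\phi_{t-1}\mid S_t,\xi]$ and using \eqref{eq:info}. Adding the four bounds gives $d\,\B(h)^2\le32(\ln2)Qv\le23Qv$. \qed

\section*{A3\quad Proof of Theorem~\ref{thm:nstep}}

Put $X=\ln(n/r)$. Under the hypotheses, $X\to\infty$ and $\gamma^n$ is eventually bounded away from zero.

\subsection*{A3.1\quad Lower bound}

Take a faithful scheme of cost $v$. Define $K_\tau$ and $\Gamma$ as in the proof of Theorem~\ref{thm:main}, now with $N=n-1$. By faithfulness, the time average of $\sum_k\E(M_{t,k}-h_k)^2$ has upper limit $v-\|h\|_2^2$. Each lag occupies at most $N$ positions, so the count behind \eqref{eq:count} gives
\[
\limsup_{T\to\infty}\E\|K_\tau-\Gamma\|_\HS^2\le N(v-\|h\|_2^2).
\]
Let $s_i(\cdot)$ denote singular values in decreasing order, and put $Z=\sum_{i>r}s_i(\Gamma)$. Multiply on the left and right by the projections that remove the first $r$ left and right singular vectors of $\Gamma$. Call the results $K'_\tau$ and $\Gamma'$. Then $K'_\tau$ has rank at most $r$, $\E K'_\tau\to\Gamma'$, and $\|\Gamma'\|_*=Z$. Therefore
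\begin{equation}\label{eq:tail}
N(v-\|h\|_2^2)\ge\limsup_{T\to\infty}\E\|K'_\tau\|_\HS^2-\|\Gamma'\|_\HS^2\ge\frac{Z^2}r-s_{r+1}(\Gamma)Z .
\end{equation}

Let $U(i,j)=\mathbf 1\{i+j<n\}$. Up to the order of its rows, this is the $N\times N$ triangular matrix of ones. Its singular values are well known to be
\[
s_i(U)=\Big(2\sin\frac{(2i-1)\pi}{4N+2}\Big)^{-1}.
\]
Using $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, we obtain
\[
s_{r+1}(U)\le\frac n{2r},\qquad \sum_{i>r}s_i(U)\ge\frac{2N+1}{2\pi}\ln\frac{2N+1}{2r+1}=(1-o(1))\frac{nX}\pi .
\]
Since $\Gamma=\operatorname{diag}(\gamma^i)\,U\operatorname{diag}(\gamma^j)$, we also have $s_{r+1}(\Gamma)\le n/(2r)$.

The entry of $\Gamma-\gamma^nU$ at lag $k=i+j$ is $(\gamma^k-\gamma^n)_+$. This sequence is convex, so it equals $\sum_{m=1}^nb_m(m-k)_+$, where its second differences $b_m$ are nonnegative and sum to $1-\gamma$. Moreover,
\[
(m-i-j)_+=\sum_{p=0}^{m-1}\mathbf 1\{i\le p\}\,\mathbf 1\{j\le m-1-p\}
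\]
is a sum of at most $n$ matrices of rank at most one, each of norm at most $n$. Hence $\|\Gamma-\gamma^nU\|_*\le(1-\gamma)n^2=O(n)$.

The sum $\sum_{i>r}s_i(\cdot)$ is the nuclear-norm distance to the matrices of rank at most $r$, so it is $1$-Lipschitz in that norm. Thus $Z\ge(1-o(1))\gamma^nnX/\pi$. Substituting in \eqref{eq:tail} proves the lower bound.

\subsection*{A3.2\quad Upper bound}

Let $\ell=o(n)$ be a positive integer, not necessarily a power of two. Split $h=h^{\rm ramp}+h^{\rm edge}$, where
\[
h^{\rm ramp}_k=\gamma^k\min\Big\{1,\frac{(n+\ell-k)_+}{2\ell}\Big\},\qquad
h^{\rm edge}_k=\gamma^k\Big(1-\frac{|k-n|}\ell\Big)_+\Big(\mathbf 1\{k<n\}-\frac12\Big).
\]

The sequence $\gamma^k(1-|k-n|/\ell)_+$ is the kernel of the pulse of duration $n+\ell$ with $x_p=\gamma^{-p}$ on $[0,\ell)$ and $y_t=\gamma^t/\ell$ on $[n,n+\ell)$. This pulse has $P_2\le\sqrt{n+\ell}\,\gamma^{n-\ell}$.

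On $[n-\ell,n+\ell)$, the factor $\mathbf 1\{k<n\}-\frac12$ is one period of a square wave. Its discrete Fourier coefficients vanish for even $j$, and have modulus $(2\ell\sin\frac{\pi j}{2\ell})^{-1}$ for odd $j\in(0,2\ell)$. Since $1/\sin u=1/u+1/(\pi-u)+O(1)$ on $(0,\pi)$, these moduli sum to $\pi^{-1}\ln\ell+O(1)$. By Lemma~\ref{lem:mod}, $h^{\rm edge}$ is the kernel of a family with
\begin{equation}\label{eq:edge}
P_2\le(1+o(1))\sqrt n\,\gamma^n\big(\pi^{-1}\ln\ell+O(1)\big).
\end{equation}

\emph{Case $r\le X^2$.} Take $\ell=\lceil n/X\rceil$, so that $\ln\ell=(1+o(1))X$. The ramp is an EqualWeights kernel. By \eqref{eq:ew} and Proposition~\ref{prop:family}(a), it is represented by a family with $P_2=O(\sqrt n\ln X)$. The union of the two families represents $h$ and has $P_2\le(1+o(1))\sqrt n\gamma^nX/\pi$. Lemma~\ref{lem:share} with the rates $f^{(2)}$ gives the required bound.

\emph{Case $r>X^2$.} Take $\ell=\lceil nX/r\rceil$. Again $\ell=o(n)$ and $\ln\ell=(1+o(1))X$. Cut time into blocks of $2\ell$ steps with a uniformly random offset. Give each block a trace that accumulates its features and decays by $\gamma$ per step. Add this trace to the output until $n+\ell$ steps have passed since the block began, and then free it.

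A feature at position $p\in[0,2\ell)$ in its block is present at lag $k$ exactly when $p+k<n+\ell$. Since $p$ is uniform, its mean coefficient is $h^{\rm ramp}_k$. At most $2\ell$ lags have a random coefficient, and each has variance at most $1/4$. The ramp therefore adds at most $\ell/2=o(nX^2/r)$ to the cost.

This construction uses at most $(n+\ell)/(2\ell)+1\le r/(2X)+2=o(r)$ traces. Run the edge family independently on the remaining $(1-o(1))r$ traces, with the rates $f^{(2)}$, and add the outputs. The combined scheme is faithful, and the variances of its two parts add. Lemma~\ref{lem:share} and \eqref{eq:edge} complete the proof. \qed

\section*{A4\quad Remarks on the results}

\begin{itemize}
\item \textbf{Remark 1.} If $h_L\ne0$, then $v_r(h)=\|h\|_2^2$ exactly when $r\ge L$. Indeed, with $N=L$ the matrix $\Gamma$ is anti-triangular and nonsingular. It has positive distance from all matrices of smaller rank, and the first display of Appendix A3.1 applies. The buffer of \citet{Deb21} is thus optimal if no extra variance at all is allowed.
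\item \textbf{Remark 2.} We count memory that depends on the data. The clocks and the description of the pulses depend only on the schedule and on private randomness, and their size does not depend on $d$. The constants in Theorem~\ref{thm:main} have not been optimized, and for short schedules the buffer may well be preferable.
\item \textbf{Remark 3.} The lower bounds concern algorithms that compute a substitute for $z_t$ from the features. They say nothing about methods that reach $\theta^*$ in another way, for instance by estimating a model. Theorem~\ref{thm:conv} needs no assumption on the value function, whereas Theorem~\ref{thm:cov} is on-policy and assumes that the value function is linear in the features.
\end{itemize}

\end{document}
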